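\documentclass[10pt,twoside]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Convergence rates of asynchronous under-relaxed Gauss-Seidel methods for general $H$-matrices with symmetric moduli and arbitrary ray pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical contraction argument for asynchronous relaxation gives no rate for general $H$-matrices with a singular comparison matrix. This paper proves a rate for every nonsingular complex general $H$-matrix whose comparison matrix is symmetric. The matrix itself need not be Hermitian. Fix a relaxation parameter $\omega\in(0,1)$ and a bound $B$ on the delays and on the time between updates, with no relation between $\omega$ and $B$. If no processor ever returns to an older value of a component, then $O(\kappa^2\log(\kappa/\varepsilon))$ steps reduce the error by the factor $\varepsilon$. Here the error and the condition number $\kappa$ are measured after diagonal scaling. The constant depends only on $\omega$ and $B$, and the exponent $2$ is optimal. For all other schedules with the bound $B$, the result holds with an exponent depending on $\omega$ and $B$. The underlying inequality holds for nonlinear maps that have a fixed point and a symmetric Lipschitz matrix of spectral radius at most one. Its proof rests on a dimension-free inequality of weak Harnack type. Finally, if opposite entries are allowed to differ in modulus by any fixed factor greater than one, exponentially many steps can be needed although $\kappa=O(n)$.
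\end{abstract}

\section{Introduction}\label{intro-sec}
Consider the linear system
\begin{equation}\label{sys}
Ax=b,
\end{equation}
where $A=(a_{ij})\in\mathbb{C}^{n\times n}$ and its diagonal part $D_A$ are nonsingular. Let $H_J=I-D_A^{-1}A$ be the Jacobi matrix. The solution $x^*$ is the fixed point of $F(x)=H_Jx+D_A^{-1}b$. We study the iteration
\begin{equation}\label{iter}
x_i(t)=(1-\omega_i(t))\,x_i(t-1)+\omega_i(t)\,F_i\bigl(x_1(\tau_{i1}(t)),\dots,x_n(\tau_{in}(t))\bigr)
\end{equation}
for $t=1,2,\dots$, with $x(t)=x(0)$ for $t<0$. Here $\omega_i(t)$ equals a fixed parameter $\omega$ if component $i$ is updated at step $t$, and equals $0$ otherwise. Every component is updated at least once in any $B$ consecutive steps, and $t-B\le\tau_{ij}(t)\le t$. With $B=1$, the scheme contains the relaxed Jacobi method and the relaxed forward, backward and symmetric Gauss-Seidel methods. With larger $B$ it is the partially asynchronous model of parallel relaxation \cite[Chapter 7]{BT}.

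Chazan and Miranker \cite{CM} proved convergence for $\rho(|H_J|)<1$, that is, for invertible $H$-matrices. Their argument gives a rate in terms of $1-\rho(|H_J|)$. The general $H$-matrices \cite{Bru} also include the case $\rho(|H_J|)=1$. For this case Zhang, Ye, Zhong and Luo \cite{ZYZL} showed that convergence of the Gauss-Seidel methods depends on the arguments of the entries, which form the ray pattern of $A$. Under-relaxation removes this obstruction. Convergence at the boundary $\rho(|H_J|)=1$ under bounded delays was studied by Lubachevsky and Mitra \cite{LM}, by Tseng, Bertsekas and Tsitsiklis \cite{TBT}, who also treat nonlinear nonexpansive maps, and by Su, Bhaya, Kaszkurewicz and Kozyakin \cite{Su}.

Much less is known about the speed. Even for the averaging problem, the contraction factors obtained for arbitrary bounded delays in \cite{NO,Ol} differ from $1$ by amounts that are exponentially small in $n$. Polynomial estimates are available for averaging with constant delays \cite{TR}. They are also available when components are chosen at random and $\omega$ is restricted in terms of the delay; see \cite{ADG,CaMa} for symmetric positive definite systems and \cite{ARock} for nonexpansive maps. Step sizes independent of the delay are treated in \cite{Wu} for distributed optimization problems.

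Two small examples show what can be expected when $\omega$ is fixed. We write $\theta=1-\omega$ and $e(t)=x(t)-x^*$.

\begin{example}\label{ex1}\rm
Let $A=\left[\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right]$, whose condition number is $1$. Update both components at every step, with $\tau_{ij}(t)=B\lfloor(t-1)/B\rfloor$. Then
\[
e((m+1)B)=\bigl(\theta^BI+(1-\theta^B)H_J\bigr)e(mB).
\]
Since $H_J$ is a rotation by a right angle, $\|e(mB)\|\ge(1-\theta^B)^m\|e(0)\|$. Thus $\omega=1$ must be excluded, and for $\omega<1$ the constants must grow at least exponentially with $B$.
\end{example}

\begin{example}\label{ex2}\rm
Let $A=\left[\begin{smallmatrix}1&-z\\-z&1\end{smallmatrix}\right]$ with $|z|=1$ and $0<s=|1-z|\le1$. Its condition number $\kappa$ is of order $1/s$. The relaxed Jacobi method with $e(0)=(1,1)^T$ gives
\[
\|e(t)\|^2=(1-\omega\theta s^2)^t\|e(0)\|^2,\qquad \|Ae(t)\|=s\|e(t)\|.
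\]
So order $\kappa^2$ steps are needed even without delays.
\end{example}

Do order $\kappa^2$ steps still suffice under delays, for every ray pattern and every $n$? For the relaxed Jacobi method with $\|H_J\|\le1$, the Euclidean norm of the error decreases at each step, and this gives the answer at once. Delays destroy this monotonicity. Moreover, when $A$ is not Hermitian, (\ref{iter}) is in general not a descent method for an energy.

We answer the question for general $H$-matrices with $|a_{ij}|=|a_{ji}|$. If the reading times $\tau_{ij}(t)$ are nondecreasing in $t$, then $O(\kappa^2\log(\kappa/\varepsilon))$ steps suffice. For arbitrary bounded delays, a larger power of $\kappa$ suffices. All constants and exponents depend only on $\omega$ and $B$ (Theorem \ref{thm-H}). The proof does not use linearity. For nonexpansive maps with a reversible Lipschitz matrix and nondecreasing reading times, it gives the residual rate $t^{-1/2}$ in a weighted mean (Theorem \ref{thm-last}). This is the rate known for the synchronous Krasnosel'ski\u{\i}-Mann iteration \cite{BB,CSV}. If the moduli are only approximately symmetric, no polynomial bound is possible (Theorem \ref{thm-slow}).

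The main difficulty is a lower bound. Convexity shows that every update loses an amount proportional to its squared length. However, this loss is weighted by the influence of the update on later iterates, and a schedule can make that influence very small. Theorem \ref{thm-two} shows that, for symmetric moduli, this can happen only for a small share of the updates.

Section 2 fixes the notation. Section 3 introduces transport operators and proves the two-sided estimate for them. Section 4 derives the rates for nonlinear maps, and Section 5 treats general $H$-matrices. Sections 6 and 7 contain examples and conclusions.

\section{Preliminaries}\label{prelim-sec}
Let $\langle n\rangle=\{1,\dots,n\}$. Inequalities, absolute values and positive parts $z_+$ are taken entrywise. The \emph{comparison matrix} $\mu(A)$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. The matrix $A$ is a \emph{general $H$-matrix}, written $A\in H_n$, if $\mu(A)$ is a possibly singular $M$-matrix.

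From now on $\omega\in(0,1)$, $\theta=1-\omega$, and $B\ge1$ is an integer. The letter $C$ denotes positive numbers, possibly different at each occurrence, that depend only on $\omega$ and $B$. For fixed $\omega$ they are bounded by a polynomial in $B$. Put
\begin{equation}\label{exponents}
\alpha=\frac{\omega\theta}{8B},\qquad \eta=\frac{\alpha}{3B\log_2(4/\theta)}.
\end{equation}

\begin{definition}\label{def-sched}
A \emph{schedule} consists of numbers $\omega_i(t)\in\{0,\omega\}$ and integers $\tau_{ij}(t)\in[t-B,t]$ such that
\begin{enumerate}
\item for each $i$, any $B$ consecutive steps include one with $\omega_i(t)=\omega$;
\item $\tau_{ij}(t)=t$ only if $j$ strictly precedes $i$ in an ordering of $\langle n\rangle$, which may depend on $t$.
\end{enumerate}
The schedule is \emph{order-preserving} if every $\tau_{ij}(t)$ is nondecreasing in $t$.
\end{definition}

At a step where $i$ is not updated, $\tau_{ij}(t)$ has no effect and may be replaced by $\max\{\tau_{ij}(t-1),t-B\}$. So order preservation only asks that processor $i$ never return to an older value of $x_j$. It can be enforced by discarding messages that have been overtaken. We extend every schedule to $t\le0$ by $\omega_i(t)=\omega$ and $\tau_{ij}(t)=t-B$.

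Let $X=X_1\times\dots\times X_n$, where each $X_i$ is a real Euclidean space with norm $|\cdot|$, for instance $\mathbb{R}$, $\mathbb{C}$ or $\mathbb{C}^k$. For $x\in X$, put $|x|=(|x_1|,\dots,|x_n|)^T$ and $\|x\|^2=\sum_i|x_i|^2$.

\begin{definition}\label{def-maj}
A map $F:X\to X$ is \emph{symmetrically majorized} if
\[
|F(x)-F(y)|\le Q\,|x-y|\qquad(x,y\in X)
\]
for some symmetric nonnegative matrix $Q=(q_{ij})$ with $\rho(Q)\le1$.
\end{definition}

For the iteration (\ref{iter}), define the corrections and the increments by
\[
c_i(t)=F_i\bigl(x_1(\tau_{i1}(t)),\dots,x_n(\tau_{in}(t))\bigr)-x_i(t-1),\qquad d(t)=x(t)-x(t-1).
\]
Thus $d_i(t)=\omega_i(t)c_i(t)$ for $t\ge1$.

\begin{lemma}\label{lem-elem}
Let $F$ be symmetrically majorized, with a fixed point $x^*$.
\begin{enumerate}
\item[(a)] For $t\ge2B$, both $|c(t)|$ and $|x(t)-F(x(t))|$ are at most
\[
\bigl((1+\omega^{-1})I+Q\bigr)\sum_{k=0}^{2B-1}|d(t-k)|.
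\]
\item[(b)] If the schedule is order-preserving, then for $t\ge2$,
\[
|c_i(t)|\le(1-\omega_i(t-1))\,|c_i(t-1)|+\sum_jq_{ij}\sum_{\tau_{ij}(t-1)<s\le\tau_{ij}(t)}|d_j(s)|.
\]
\item[(c)] For $t\ge1$, $\|e(t)\|\le4t\,\theta^{-1}\|e(0)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $s\in(t-B,t]$ with $\omega_i(s)=\omega$, so that $c_i(s)=d_i(s)/\omega$. Each of $c_i(s)$, $c_i(t)$ and $F_i(x(t))-x_i(t)$ has the form $F_i(y)-y'_i$, where all components of $y$ and $y'$ are taken from iterates with times in $[t-2B,t]$. Two such values of component $j$ differ by at most $\sum_{k<2B}|d_j(t-k)|$. Now apply Definition \ref{def-maj}.

(b) The difference $c_i(t)-(1-\omega_i(t-1))c_i(t-1)$ equals the difference of the values of $F_i$ that occur in $c_i(t)$ and $c_i(t-1)$. Apply Definition \ref{def-maj} again.

(c) Put $\lambda=\theta/(2t)$ and $w=(I-(1-\lambda)Q)^{-1}|e(0)|$. Then $w\ge|e(0)|$, $Qw\le w/(1-\lambda)$ and $\|w\|\le\|e(0)\|/\lambda$. The number $\xi=(1-\lambda/\theta)^{-1}>1$ satisfies $\theta/\xi+\omega/(1-\lambda)\le1$, because $\lambda\le\theta$. Induction over the steps, and over the ordering within each step, gives $|e(s)|\le\xi^sw$ for $s\ge0$. Finally, $\xi^t\le2$.
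\end{proof}

Let $\ell^2$ be the space of sequences $z:\mathbb{Z}\to\mathbb{R}^n$ with $\|z\|^2=\sum_t\|z(t)\|^2<\infty$. Its inner product is $\langle\cdot,\cdot\rangle$, and $\ell^2_+$ is its nonnegative cone. Put
\[
(\nabla z)(t)=z(t)-z(t-1),\qquad \bar z(t)=\sum_{k\ge0}2^{-k/B}z(t+k).
\]
Then $\|\bar z\|\le2B\|z\|$. If $z\ge0$, then $z\le\bar z$ and $\bar z(t+k)\le2^{k/B}\bar z(t)$ for $k\ge0$.

\section{Transport operators and their properties}\label{transport-sec}
In this section $Q$ is symmetric and nonnegative, $\rho(Q)\le1$, and $\lambda\in(0,1)$. The constants $C$ do not depend on $\lambda$. Put
\[
M=I-(1-\lambda)Q,\qquad [h]=\|\nabla h\|+\|Mh\|\quad(h\in\ell^2).
\]
The eigenvalues of $M$ lie in $[\lambda,2]$, so
\begin{equation}\label{bracket}
\lambda\|h\|\le[h]\le4\|h\|.
\end{equation}

We begin with a comparison principle, for which the symmetry of $M$ is essential. The obstacle problem in its proof is the one behind the filling scheme of Markov potential theory \cite{Rost}.

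\begin{lemma}\label{lem-comp}
Let $f,q\in\ell^2$ satisfy $\theta\nabla f+Mq\le0$. Suppose that $q_i(t)\le0$ whenever $f_i(t)<0$. Then $\langle q,f_+\rangle\le0$.
\end{lemma}

\begin{proof}
For $y\in\mathbb{R}^n$, let $W(y)=\max_{w\ge0}(2w^Ty-w^TMw)$. Then $0\le W(y)\le\|y\|^2/\lambda$. Fix $t$, and let $w$ be the maximizer for $y=f(t)$. The optimality conditions say that $Mw\ge f(t)$, with equality in row $i$ if $w_i>0$. If $w_i=0$, then $(Mw)_i\le0$, since the off-diagonal entries of $M$ are nonpositive. Hence
\[
(Mw)_i=f_i(t)\ \text{ if }f_i(t)\ge0,\qquad (Mw)_i\le0\ \text{ if }f_i(t)<0.
\]
By the sign assumption, $q(t)^TMw\ge q(t)^Tf_+(t)$. Using $w$ as a competitor for $W(f(t-1))$, we obtain
\[
W(f(t-1))-W(f(t))\ge-2w^T\nabla f(t)\ge\frac2\theta\,w^TMq(t)\ge\frac2\theta\,q(t)^Tf_+(t).
\]
Sum over $t$, and note that $W(f(t))\to0$ as $t\to\pm\infty$.
\end{proof}

The next operator solves an equation without delays. It will serve as the object of comparison.

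\begin{lemma}\label{lem-H}
The operator $\cH\nu=(\theta\nabla+M)^{-1}\bar\nu$ is well defined on $\ell^2$, preserves $\ell^2_+$, and satisfies
\[
[\cH\nu]\le C\|\nu\|,\qquad \|\cH\nu\|\le C\|\nu\|/\lambda.
\]
The reflection $t\mapsto-t$ transforms $\cH$ into its adjoint $\cH^*$.
\end{lemma}

\begin{proof}
The matrix $N=\theta(\theta I+M)^{-1}$ is symmetric and nonnegative, and $\|N\|<1$. We have $(\cH\nu)(t)=\theta^{-1}\sum_{k\ge0}N^{k+1}\bar\nu(t-k)$. Thus $\cH$ is a convolution with symmetric nonnegative coefficients, which proves the assertions on positivity and reflection. For $g=\cH\nu$ we have $\langle\nabla g,Mg\rangle=\frac12\langle\nabla g,M\nabla g\rangle\ge0$. Therefore $\theta^2\|\nabla g\|^2+\|Mg\|^2\le\|\bar\nu\|^2$. The two bounds follow from this and (\ref{bracket}).
\end{proof}

\begin{definition}\label{def-transport}
Let $\omega_i(t)\in\{0,\omega\}$, $t\in\mathbb{Z}$, satisfy condition 1 of Definition \ref{def-sched}, and let $\sigma_{ij}(s)\in[s,s+B]$ be integers. The associated \emph{transport operator} is
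\[
(\cK v)_i(t)=(1-\omega_i(t-1))\,v_i(t-1)+(1-\lambda)\sum_jq_{ij}\sum_{s:\,\sigma_{ij}(s)=t}\omega_j(s)v_j(s).
\]
\end{definition}

One may think of $v_j(s)$ as a mass at $j$. The fraction $\omega_j(s)$ of it is sent out at time $s$, and the share addressed to $i$ arrives at time $\sigma_{ij}(s)$. The operator $\cK$ preserves $\ell^2_+$, and $\|\cK\|\le B+2$.

\begin{theorem}\label{thm-two}
Let $\cK$ be a transport operator, let $\nu\in\ell^2_+$, and put $v=\sum_{k\ge0}\cK^k\nu$. Then $v\in\ell^2_+$, and the following hold for every $K\ge1$.
\begin{enumerate}
\item[(a)] $\|v\|\le\alpha^{-1}\|\cH\nu\|$ and $\|(v-K\cH\nu)_+\|\le\alpha^{-1}K^{-\alpha}\|\cH\nu\|$.
\item[(b)] If $h\in\ell^2_+$ and $|\nabla h|+|Mh|\le\nu$, then
\[
\|(h-Kv)_+\|\le CK^{-\eta}\bigl(\|h\|+\|v\|\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $p_i(t)=\omega_i(t)v_i(t)$.

\emph{Step 1: summability.} Suppose first that $\nu$ has finite support. Each partial sum $v'$ of the series has finite support and satisfies $v'\le\cK v'+\nu$. Summing over $t$ gives $M\sum_tp'(t)\le\sum_t\nu(t)$, where $p'_i(t)=\omega_i(t)v'_i(t)$. Since $M^{-1}\ge0$, the sequence $p$ is summable. Also $v(t+1)\ge\theta v(t)$, so $\omega\theta^Bv(t)\le\sum_{k=0}^{B-1}p(t+k)$. Hence $v\in\ell^2$.

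Below we prove (a) and (b) whenever $v\in\ell^2$. The first bound in (a) and monotone convergence then show that $v\in\ell^2$ for every $\nu\in\ell^2_+$.

\emph{Step 2: removal of the delays.} Let
\[
r_i(t)=(1-\omega_i(t))v_i(t)+(1-\lambda)\sum_jq_{ij}\sum_{s:\,s\le t<\sigma_{ij}(s)}p_j(s).
\]
This is the mass that rests at $i$, or is on its way to $i$, after step $t$. We have $r\in\ell^2_+$, and $v=\cK v+\nu$ gives
\begin{equation}\label{balance}
\nabla r+Mp=\nu,\qquad p\le v\le r/\theta.
\end{equation}
Every term of $r_i(t)$ enters $v_i$ at one of the times $t+1,\dots,t+B$. After that, it is multiplied by at least $\theta$ at each step. Consequently,
\begin{equation}\label{persist}
\nu(t-k)\le v(t-k)\le\theta^{-k}v(t)\ \ (k\ge0),\qquad r(t-k)\le\theta^{1-k}v(t)\ \ (k\ge B).
\end{equation}

Choose $t'\in[t+B,t+2B)$ with $\omega_i(t')=\omega$. All of $r_i(t)$ has arrived by time $t'$, so $v_i(t')\ge r_i(t)-\sum_{t<s<t'}p_i(s)$. It follows that $\omega r(t)\le\sum_{k=1}^{2B}p(t+k)$, and hence $\omega\bar r\le8B\bar p$. With $y=\bar r/\theta$, we obtain from (\ref{balance})
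\begin{equation}\label{avg}
\theta\nabla y+M\bar p=\bar\nu,\qquad \alpha y\le\bar p\le y,\qquad v\le y.
\end{equation}

\emph{Step 3: the upper estimate.} Let $g=\cH\nu$, $f=y-Kg$ and $q=\bar p-Kg$. By (\ref{avg}),
\[
\theta\nabla f+Mq=(1-K)\bar\nu\le0,\qquad \alpha f-(1-\alpha)Kg\le q\le f.
\]
Lemma \ref{lem-comp} yields
\begin{equation}\label{up}
\alpha\|f_+\|^2\le(1-\alpha)K\langle g,f_+\rangle.
\end{equation}
For $K=1$ this gives $\|(y-g)_+\|\le(\alpha^{-1}-1)\|g\|$, and so $\|y\|\le\alpha^{-1}\|g\|$. The function $\Phi(K)=\|(y-Kg)_+\|^2$ has derivative $-2\langle g,f_+\rangle$. Thus (\ref{up}) implies $2\alpha\Phi+K\Phi'\le0$, and $K^{2\alpha}\Phi(K)$ is nonincreasing. Since $v\le y$, part (a) follows.

\emph{Step 4: the lower estimate for $y$.} For $0<k\le1$, let $f=k\bar h-y$ and $q=\alpha k\bar h-\bar p$. By (\ref{avg}) and the assumption on $h$,
\[
\theta\nabla f+Mq=k(\theta\nabla\bar h+\alpha M\bar h)-\bar\nu\le0,\qquad f-(1-\alpha)k\bar h\le q\le\alpha f.
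\]
Lemma \ref{lem-comp} yields $\|f_+\|^2\le(1-\alpha)k\langle\bar h,f_+\rangle$. For $\Psi(k)=\|(k\bar h-y)_+\|^2$, this implies $k\Psi'\ge2(1+\alpha)\Psi$. Hence $\Psi(k)\le k^{2+2\alpha}\Psi(1)$, and
\begin{equation}\label{low}
\|(\bar h-y/k)_+\|\le k^{\alpha}\|\bar h\|.
\end{equation}

\emph{Step 5: from $y$ to $v$.} Let $l\ge1$ be an integer, $m=2Bl$ and $L=m+B$. By (\ref{persist}) and $|\nabla h|\le\nu$,
\begin{align*}
y(t-L)&=\theta^{-1}\sum_{j=0}^{m-1}2^{-j/B}r(t-L+j)+4^{-l}y(t-B)\le L\theta^{-L}v(t)+4^{-l}y(t-B),\\
h(t)&\le h(t-L)+\sum_{j=0}^{L-1}\nu(t-j)\le\bar h(t-L)+L\theta^{-L}v(t).
\end{align*}
Combining these with $\bar h\le(\bar h-2^ly)_++2^ly$ gives
\[
h(t)\le(\bar h-2^ly)_+(t-L)+2^{-l}y(t-B)+(2^l+1)L\theta^{-L}v(t).
\]
The last coefficient is at most $(4/\theta)^{L}\le(4/\theta)^{3Bl}$. So if $K\ge(4/\theta)^{3Bl}$, then (\ref{low}) gives
\[
\|(h-Kv)_+\|\le2^{-\alpha l}\bigl(\|\bar h\|+\|y\|\bigr).
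\]
This inequality is trivial for $l=0$. The largest admissible $l\ge0$ satisfies $2^{-\alpha l}\le2K^{-\eta}$. Finally, $\|\bar h\|\le2B\|h\|$ and $\|y\|\le\alpha^{-1}\|\bar p\|\le2B\alpha^{-1}\|v\|$. This proves (b).
\end{proof}

\begin{remark}\rm
Relation (\ref{avg}) is a discrete form of $\partial_ty-\Delta(ay)=\nu$ with a measurable coefficient $a$. Part (a) corresponds to the duality lemma of Pierre and Schmitt \cite{PS} and to its improvement in \cite{CDF}. Part (b) plays the role of the lower bounds of Krylov and Safonov \cite{KS} and Fabes and Stroock \cite{FS}. Those bounds use the geometry of Euclidean space, and their constants depend on its dimension. Here the graph of $Q$ is arbitrary. The use of such lower bounds to estimate derivatives outside a small set follows an idea of Lin \cite{Lin}.
\end{remark}

We now pass to the adjoint statement. Given a schedule, define
\begin{gather*}
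(\cS u)_i(t)=u_i(t-1),\qquad (\cQ u)_i(t)=(1-\lambda)\sum_jq_{ij}u_j(\tau_{ij}(t)),\\
(\cT u)_i(t)=(1-\omega_i(t))(\cS u)_i(t)+\omega_i(t)(\cQ u)_i(t).
\end{gather*}
These operators preserve $\ell^2_+$ and have norm at most $B+2$. Since $|h_j(t)-h_j(\tau_{ij}(t))|\le\sum_{k=0}^{B-1}|\nabla h_j(t-k)|$, we have
\begin{equation}\label{almost}
\|h-\cS h\|+\|h-\cQ h\|\le(B+1)[h].
\end{equation}

\begin{corollary}\label{cor-sub}
For any schedule, let $u,\beta,f\in\ell^2_+$ satisfy $u+\beta\le\cT u+f$.
\begin{enumerate}
\item[(a)] There is $h_0\in\ell^2$ with $h_0\ge u$ and $[h_0]\le C\|f\|$.
\item[(b)] For every $h\in\ell^2_+$ and $K\ge1$, there is a set $\Omega\subseteq\langle n\rangle\times\mathbb{Z}$ such that
\[
\|h\one_\Omega\|\le CK^{-\eta}[h]/\lambda,\qquad \langle h\one_{\Omega^c},\beta\rangle\le CK[h]\,\|f\|/\lambda.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The reflection $t\mapsto-t$ transforms $\cT^*$ into the transport operator with weights $\omega_i(-t)$ and arrival times $\sigma_{ij}(s)=-\tau_{ji}(-s)$. Let $\nu\in\ell^2_+$ and $v=\sum_k(\cT^*)^k\nu$. By Lemma \ref{lem-H} and Theorem \ref{thm-two}(a), $\|v\|\le\alpha^{-1}\|\cH^*\nu\|$. Hence
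\begin{equation}\label{pair}
\langle\nu,u\rangle+\langle v,\beta\rangle=\langle v,u-\cT u+\beta\rangle\le\alpha^{-1}\|\cH^*\nu\|\,\|f\|.
\end{equation}

(a) The set $\{\cH z-w:\ \|z\|\le\alpha^{-1}\|f\|,\ w\in\ell^2_+\}$ is convex. It is closed, being the sum of a weakly compact set and a weakly closed set. Suppose that it does not contain $u$. Then some $\nu\in\ell^2$ strictly separates $u$ from it. Such a $\nu$ must be nonnegative and satisfy $\langle\nu,u\rangle>\alpha^{-1}\|f\|\,\|\cH^*\nu\|$, contrary to (\ref{pair}). So $u\le\cH z$ for some $z$ with $\|z\|\le\alpha^{-1}\|f\|$. Take $h_0=\cH z$ and apply Lemma \ref{lem-H}.

(b) Take $\nu(t)=|h(t)-h(t+1)|+|Mh(t)|$. Then $\|\nu\|\le[h]$, so $\|h\|$, $\|v\|$ and $\|\cH^*\nu\|$ are all at most $C[h]/\lambda$. Let $\Omega$ be the set where $h>2Kv$. Since $h\one_\Omega\le2(h-Kv)_+$, the first bound follows from Theorem \ref{thm-two}(b). Since $h\one_{\Omega^c}\le2Kv$, the second follows from (\ref{pair}).
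\end{proof}

\section{Convergence rates for symmetrically majorized maps}\label{main-sec}
For an interval $J$ of $T=|J|$ consecutive integers, let $3J$ be the interval obtained by adding $T$ integers on each side. We only consider intervals with $3J\subseteq\{1,2,\dots\}$. Put
\[
\Delta(J)=\sum_{t\in J}\|d(t)\|^2,\qquad
\gamma=\begin{cases}1&\text{for an order-preserving schedule},\\ \eta&\text{for any other schedule}.\end{cases}
\]

\begin{theorem}\label{thm-main}
There is a constant $\Lambda\ge1$, depending only on $\omega$ and $B$, with the following property. If $F$ is symmetrically majorized and $F(x^*)=x^*$, then for every schedule and every interval $J$ as above,
\begin{equation}\label{master}
\Delta(J)+\sum_{t\in J}\|x(t)-F(x(t))\|^2\le\frac{\Lambda}{|J|^{\gamma}}\sum_{t\in3J}\|x(t)-x^*\|^2.
\end{equation}
For fixed $\omega$, one can take $\log\Lambda=O(B^3\log(2B))$.
\end{theorem}

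\begin{proof}
Let $T=|J|$ and $E^2=\sum_{t\in3J}\|e(t)\|^2$. Each of the two terms on the left of (\ref{master}) is at most $4E^2$. So we may assume that $T\ge8B$ and $E>0$. We use Section 3 with $\lambda=1/T$.

\emph{Step 1: localization.} Let $\chi(t)=(1-2\,{\rm dist}(t,J)/T)_+$, and let $J^+$ be the set of integers within distance $T/2+B$ of $J$. Products with $\chi$ or $\one_{J^+}$ are extended by zero to all of $\mathbb{Z}$. If $\chi(t)>0$ and $t-B\le s\le t$, then
\begin{equation}\label{cut}
s\in J^+,\qquad \chi(t)\le\chi(s)+2B\lambda\le(1-\lambda)\bigl(\chi(s)+4B\lambda\bigr).
\end{equation}
Put $z=\chi|e|$, $\zeta=4B\lambda\one_{J^+}|e|$ and $\tilde d=\chi|d|$. Then $\|\zeta\|\le4B\lambda E$ and $\Delta(J)\le\|\tilde d\|^2$. Define elements of $X_i$ by
\[
\xi_i(t)=\chi(t)e_i(t-1),\qquad \xi'_i(t)=\chi(t)\bigl(e_i(t-1)+c_i(t)\bigr).
\]
Omitting the argument $t$, we have
\begin{equation}\label{xi}
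\chi e_i=(1-\omega_i)\xi_i+\omega_i\xi'_i,\qquad \tilde d_i=\omega_i|\xi'_i-\xi_i|.
\end{equation}
The vector $e_i(t-1)+c_i(t)$ is the value of $F_i$ in (\ref{iter}) minus $F_i(x^*)$. Hence Definition \ref{def-maj} and (\ref{cut}) give
\begin{equation}\label{xibound}
|\xi|\le\cS(z+\zeta),\qquad |\xi'|\le\cQ(z+\zeta).
\end{equation}

In particular, $z\le\cT z+\cT\zeta$. Corollary \ref{cor-sub}(a) provides $h_0\ge z$ with $[h_0]\le C\lambda E$. Put $h_1=(\cS+\cQ)(h_0+\zeta)$. By (\ref{almost}), $\|h_1-2h_0\|\le C\lambda E$. Together with (\ref{bracket}) and (\ref{xibound}), this shows that
\[
h_1\ge|\xi|+|\xi'|,\qquad [h_1]\le C\lambda E.
\]

\emph{Step 2: the increments outside a small set.} Let $h\in\ell^2$ be any sequence with $h\ge h_1$ and $[h]\le C\lambda E$. At each pair $(i,t)$, consider the convex function $\psi(w)=(|w|^2+h_i(t)^2)^{1/2}$ on $X_i$, and put
\[
u_i=\psi(\chi e_i)=(z_i^2+h_i^2)^{1/2},\qquad \beta_i=(1-\omega_i)\psi(\xi_i)+\omega_i\psi(\xi'_i)-u_i\ge0.
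\]
If $h_i>0$, the eigenvalues of the Hessian of $\psi$ are at least $h_i^2/\psi^3$. On the ball $|w|\le h_i$, which contains $\xi_i$ and $\xi'_i$, this is at least $1/(3h_i)$. Therefore $6h_i\beta_i\ge\omega_i(1-\omega_i)|\xi'_i-\xi_i|^2$. The same inequality is trivial if $h_i=0$. By (\ref{xi}), we have entrywise
\begin{equation}\label{gain}
\tilde d^{\,2}\le6h\beta/\theta,\qquad \tilde d\le h.
\end{equation}

By (\ref{xibound}) and the triangle inequality in $\mathbb{R}^2$,
\[
\psi(\xi')\le\bigl((\cQ z)^2+(\cQ h)^2\bigr)^{1/2}+\cQ\zeta+|h-\cQ h|\le\cQ u+\cQ\zeta+|h-\cQ h|.
\]
The same holds for $\psi(\xi)$, with $\cS$ in place of $\cQ$. By (\ref{almost}), it follows that $u+\beta\le\cT u+f$ for some $f\in\ell^2_+$ with $\|f\|\le C\lambda E$. Now apply Corollary \ref{cor-sub}(b) and (\ref{gain}). For every $K\ge1$, we obtain a set $\Omega$ such that
\begin{equation}\label{split}
\|h\one_\Omega\|\le CK^{-\eta}E,\qquad \|\tilde d\,\one_{\Omega^c}\|^2\le CKE^2/T.
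\end{equation}

Take $h=h_1$ and $K=T^{1/2}$. Since $\tilde d\le h$ and $\eta\le1/2$, we conclude that
\begin{equation}\label{general}
\Delta(J)\le CT^{-\eta}E^2\qquad\text{for every schedule}.
\end{equation}

\emph{Step 3: the increments on the small set.} Suppose now that the schedule is order-preserving. Put $R=\|\one_{J^+}|c|\,\|$. Since $T\ge8B$, Lemma \ref{lem-elem}(a) gives $R^2\le C\Delta(3J)$. We may assume $R>0$, because otherwise $\Delta(J)=0$.

Let $\cK$ be the transport operator with the weights of the schedule and the arrival times $\sigma_{ij}(s)=\min\{t:\tau_{ij}(t)\ge s\}\in[s,s+B]$. Then $\sigma_{ij}(s)=t$ exactly when $\tau_{ij}(t-1)<s\le\tau_{ij}(t)$. So Lemma \ref{lem-elem}(b) and (\ref{cut}) give
\[
\chi|c|\le\cK(\chi|c|)+\nu,\qquad \nu=4B\lambda\,\cK(\one_{J^+}|c|),\qquad \|\nu\|\le C\lambda R.
\]
By Theorem \ref{thm-two}, $\cK^k(\chi|c|)\to0$ entrywise. Iterating the first inequality therefore yields $\tilde d\le\chi|c|\le\sum_k\cK^k\nu$. Let $g=\cH\nu$. Lemma \ref{lem-H} and Theorem \ref{thm-two}(a) give
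\[
[g]\le C\lambda R,\qquad \|(\tilde d-K_1g)_+\|\le CK_1^{-\alpha}R\quad(K_1\ge1).
\]

Apply Step 2 with $h=h_1+(E/R)g$. The first bound in (\ref{split}) gives $\|g\one_\Omega\|\le CK^{-\eta}R$. Hence
\[
\|\tilde d\,\one_\Omega\|\le C\bigl(K_1^{-\alpha}+K_1K^{-\eta}\bigr)\Delta(3J)^{1/2}.
\]
Choose first $K_1$ and then $K$ so that the square of the coefficient on the right is at most $1/54$. By (\ref{exponents}), this is possible with $\log K_1=O(B\log(2B))$ and $\log K=O(B^3\log(2B))$. With the second bound in (\ref{split}), we obtain
\begin{equation}\label{preabsorb}
\Delta(J)\le\frac1{54}\Delta(3J)+\frac{CK}{|J|}\sum_{t\in3J}\|e(t)\|^2\qquad\text{whenever }|J|\ge8B.
\end{equation}

\emph{Step 4: absorption.} We remove the term $\Delta(3J)$ by a standard covering argument; compare \cite{Simon}. Let $S$ be the maximum of $|J_1|\Delta(J_1)$ over all intervals with $3J_1\subseteq3J$, and let $J_1$ attain it. If $|J_1|<16B$, then $S\le64BE^2$.

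Otherwise, cover $J_1$ by three intervals $J_2\subseteq J_1$ of length $\lfloor|J_1|/2\rfloor$. This length is at least $8B$ and at least $|J_1|/3$. Each $3J_2$ consists of three intervals of length $|J_2|$ whose triples lie in $3J_1$. Hence $\Delta(3J_2)\le3S/|J_2|$, and (\ref{preabsorb}) gives
\[
S\le\frac{3|J_1|}{|J_2|}\Bigl(\frac{3S}{54}+CKE^2\Bigr)\le\frac S2+9CKE^2.
\]
In both cases $T\Delta(J)\le S\le CKE^2$. Together with (\ref{general}), this proves the required bound on $\Delta(J)$ for both kinds of schedule.

\emph{Step 5: the residuals.} We may assume $T\ge16B$. Let $J'$ consist of the $\lfloor T/2\rfloor$ integers just before $J$, so that $3J'\subseteq3J$. By Lemma \ref{lem-elem}(a),
\[
\sum_{t\in J}\|x(t)-F(x(t))\|^2\le C\bigl(\Delta(J')+\Delta(J)\bigr).
\]
The bound already proved applies to both terms.
\end{proof}

Example \ref{ex2} with $s^2=1/T$ and $J=(T,2T]$ shows that (\ref{master}) fails for every exponent greater than $1$. The same example shows that the rate in the next theorem is optimal.

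\begin{theorem}\label{thm-last}
Let $P=(p_{ij})$ be a stochastic matrix and $\pi$ a positive probability vector with $\pi_ip_{ij}=\pi_jp_{ji}$. Suppose that $|F(x)-F(y)|\le P|x-y|$ for all $x,y\in X$ and that $F(x^*)=x^*$. Then for every order-preserving schedule and every $t\ge1$,
\[
\sum_i\pi_i\,|x_i(t)-F_i(x(t))|\le C\sqrt{\Lambda/t}\ \max_i|x_i(0)-x_i^*|.
\]
\end{theorem}

\begin{proof}
Let $E_0=\max_i|e_i(0)|$. By induction, $|e_i(t)|\le E_0$ for all $i$ and $t$. So the left side is at most $2E_0$, which settles the case $t<8B$.

If the norm of each $X_i$ is multiplied by $\sqrt{\pi_i}$, then $F$ becomes symmetrically majorized, with $q_{ij}=\sqrt{\pi_i/\pi_j}\,p_{ij}$. In the original norms, parts (a) and (b) of Lemma \ref{lem-elem} therefore hold with $P$ in place of $Q$, and Theorem \ref{thm-main} gives
\begin{equation}\label{dyadic}
\sum_{T<s\le2T}\sum_i\pi_i|d_i(s)|^2\le3\Lambda E_0^2.
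\end{equation}
Put
\[
r_i(s)=(1-\omega_i(s))|c_i(s)|+\sum_jp_{ij}\sum_{\tau_{ij}(s)<k\le s}|d_j(k)|.
\]
The Lipschitz condition gives $|x(s)-F(x(s))|\le r(s)$. Lemma \ref{lem-elem}(b) gives $r(s)\le r(s-1)-(I-P)|d(s)|$ for $s\ge2$. Since $\pi^TP=\pi^T$, the sequence $\pi^Tr(s)$ is nonincreasing. By Lemma \ref{lem-elem}(a), $\pi^Tr(s)\le C\sum_{k=0}^{2B-1}\pi^T|d(s-k)|$ for $s\ge2B$.

Take $T=\lfloor t/2\rfloor\ge4B$ and average over $T+2B<s\le2T$. We obtain
\[
\pi^Tr(t)\le\frac CT\sum_{T<s\le2T}\pi^T|d(s)|.
\]
The Cauchy-Schwarz inequality and (\ref{dyadic}) finish the proof.
\end{proof}

\begin{theorem}\label{thm-linear}
Let $F$ be symmetrically majorized with a fixed point $x^*$. Suppose that $\|x-x^*\|\le\kappa\|x-F(x)\|$ for all $x\in X$, where $\kappa\ge1$. Put $T=\lceil(6\Lambda\kappa^2)^{1/\gamma}\rceil$. Then for every schedule and every $t\ge1$,
\[
\|x(t)-x^*\|^2\le48\,\theta^{-2}T^3\exp(-t/T)\,\|x(0)-x^*\|^2.
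\]
\end{theorem}

\begin{proof}
Let $s_k=\sum_{kT<t\le(k+1)T}\|e(t)\|^2$. For $k\ge1$, Theorem \ref{thm-main} gives $6s_k\le s_{k-1}+s_k+s_{k+1}$, that is, $s_{k+1}\ge5s_k-s_{k-1}$. If $s_k>s_{k-1}/3$ for some $k$, then $s_{k+1}>2s_k>0$, and by induction the sequence grows exponentially from there on. This contradicts Lemma \ref{lem-elem}(c). Hence $s_k\le3^{-k}s_0$ for all $k$.

The same lemma gives $s_0\le16\theta^{-2}T^3\|e(0)\|^2$. For $kT<t\le(k+1)T$, we have $\|e(t)\|^2\le s_k$ and $3^{-k}\le3\exp(-t/T)$.
\end{proof}

\section{Convergence rates for general $H$-matrices}\label{H-sec}
We return to the system (\ref{sys}), with $F(x)=H_Jx+D_A^{-1}b$.

\begin{theorem}\label{thm-H}
Let $A\in H_n$ be nonsingular, with $|a_{ij}|=|a_{ji}|$ for all $i,j\in\langle n\rangle$. Let $\kappa$ be the spectral condition number of $\hat A=|D_A|^{-1/2}A|D_A|^{-1/2}$, and put $T=\lceil(6\Lambda\kappa^2)^{1/\gamma}\rceil$. Then the iteration (\ref{iter}) satisfies
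\[
\bigl\||D_A|^{1/2}e(t)\bigr\|^2\le48\,\theta^{-2}T^3\exp(-t/T)\,\bigl\||D_A|^{1/2}e(0)\bigr\|^2\qquad(t\ge1).
\]
In particular, the number of steps needed to reduce this norm of the error by a factor $\varepsilon\in(0,1/2]$ is
\begin{enumerate}
\item $O(\kappa^2\log(\kappa/\varepsilon))$ for every order-preserving schedule;
\item $O(\kappa^{2/\eta}\log(\kappa/\varepsilon))$ for every schedule.
\end{enumerate}
The implied constants depend only on $\omega$ and $B$.
\end{theorem}

\begin{proof}
The symmetric $M$-matrix $\mu(A)$ is positive semidefinite. A zero diagonal entry would force a zero row of $A$, so $D_A$ is nonsingular. The matrix $Q=I-\mu(\hat A)$ is symmetric and nonnegative, and its largest eigenvalue is at most $1$. By the Perron-Frobenius theorem, $\rho(Q)\le1$.

In the variables $\hat x=|D_A|^{1/2}x$, the iteration (\ref{iter}) keeps its form, with the Jacobi map $\hat F$ of the scaled system. This map is majorized by $Q$. The diagonal entries of $\hat A$ have modulus one. Hence $\|\hat x-\hat F(\hat x)\|=\|\hat A(\hat x-\hat x^*)\|$ and $\|\hat A\|\ge1$, so that $\|\hat A^{-1}\|\le\kappa$. Now apply Theorem \ref{thm-linear}.
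\end{proof}

\begin{remark}\rm
The iteration is invariant under diagonal scalings of rows and columns. So the theorem also applies when such a scaling makes $\mu(A)$ symmetric, with $\kappa$ and the error measured after that scaling. This includes all nonsingular irreducible tridiagonal general $H$-matrices. Theorem \ref{thm-linear} also covers block relaxation, provided the spectral norms of the blocks of the block Jacobi matrix are bounded by the entries of a matrix $Q$ as in Definition \ref{def-maj}.
\end{remark}

The next theorem shows that the hypothesis $|a_{ij}|=|a_{ji}|$ cannot be weakened to equality up to a fixed factor.

\begin{theorem}\label{thm-slow}
Let $\omega,\delta\in(0,1)$ and $n\ge5$. There is a real nonsingular matrix $A\in H_n$ with unit diagonal, weakly diagonally dominant by rows and by columns, such that
\[
|a_{ij}|\le\frac{1+\delta}{1-\delta}\,|a_{ji}|\quad(i,j\in\langle n\rangle),\qquad \|A\|\,\|A^{-1}\|\le n/\delta,
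\]
and the following holds. For every integer $m\ge1$ with $4(m+1)\le\exp(\omega\delta(n-4)/64)$, there are an order-preserving schedule with $B=2$ and an initial error with entries $\pm1$ for which $\max_i|e_i(2m)|\ge1/2$.
\end{theorem}

\begin{proof}
Identify $\mathbb{R}^n$ with the sequences on $\mathbb{Z}$ that satisfy $x_{i+n}=-x_i$, and put
\[
(Ax)_i=x_i-\tfrac{1+\delta}2x_{i+1}-\tfrac{1-\delta}2x_{i-1}.
\]
The assertions on the entries are clear. The matrix $A$ is normal. Its eigenvalues are $1-\cos\phi-\sqrt{-1}\,\delta\sin\phi$, where $\phi$ runs over the odd multiples of $\pi/n$. Their moduli are at most $2$ and at least $2\delta\sin(\pi/(2n))\ge2\delta/n$.

Let $\tau_{ij}(t)=t-1$ and $l_k=3\omega\delta k/2$. At step $2m-2k-1$, for $0\le k<m$, update exactly the indices congruent modulo $n$ to an integer in $[l_k-n/2,l_k)$. At every other step, update all indices. Define $e(0)$ by $e_i(0)=1$ for the integers $i\in[l_m-n/2,l_m+n/2)$.

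Let $V_0=0,V_1,\dots,V_{2m}$ be the following random walk on $\mathbb{Z}$. Its move number $s$ uses step $t=2m+1-s$ of the schedule. From position $i$, it goes to $i\pm1$ with probability $\omega_i(t)(1\pm\delta)/2$, and otherwise it stays at $i$. Unwinding (\ref{iter}) gives $e_0(2m)=\mathbb{E}\,e_{V_{2m}}(0)$.

Put $Y_k=V_{2k}-l_k$, so that $|Y_{k+1}-Y_k|\le4$. Suppose that $4\le|Y_k|\le n/2-2$. After one more move, the walk is still on the same side of $l_k$, at distance less than $n/2$. So the following move uses an updated index if $Y_k<0$, and an index that is not updated if $Y_k>0$. In either case, $|Y_{k+1}|-|Y_k|$ has conditional mean $-\omega\delta/2$. With $a=\omega\delta/32$, the inequality $\exp(y)\le1+y+y^2$ for $|y|\le1$ gives
\[
\mathbb{E}\bigl[\exp(a|Y_{k+1}|)\mid V_0,\dots,V_{2k}\bigr]\le\bigl(1-a\omega\delta/2+16a^2\bigr)\exp(a|Y_k|)=\exp(a|Y_k|).
\]
If $|Y_k|<4$, then $\exp(a|Y_{k+1}|)\le\exp(1/4)\le1+\exp(a|Y_k|)$.

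Thus $\exp(a|Y_k|)-k$, stopped when $|Y_k|$ first exceeds $n/2-2$, is a supermartingale. The probability that it has stopped by time $m$ is at most $(m+1)\exp(-a(n/2-2))\le1/4$. If it has not stopped, then $e_{V_{2m}}(0)=1$. Hence $e_0(2m)\ge3/4-1/4=1/2$.
\end{proof}

For these matrices $\|H_J\|\le1$. The relaxed Jacobi method therefore satisfies
\[
\|e(t)\|^2\le\|e(t-1)\|^2-\omega\theta\|Ae(t-1)\|^2,
\]
and halves the error in $O(n^2/\delta^2)$ steps. So the exponential slowdown is caused by the schedule alone.

\section{Examples}\label{examples-sec}

\begin{example}\rm
Let $A_n$ be the tridiagonal matrix with diagonal $(1,2,\dots,2,1)$, superdiagonal entries $-1$ and subdiagonal entries $1$. Its comparison matrix is the singular Laplacian of a path. The unrelaxed forward and backward Gauss-Seidel methods do not converge for $A_n$ \cite[Example 6.1]{ZYZL}. The scaled matrix is the identity plus a skew-symmetric matrix of norm at most one, so $\kappa\le\sqrt2$. By Theorem \ref{thm-H}, for any fixed $\omega\in(0,1)$ and $B$, every schedule reduces the error by the factor $\varepsilon$ in $O(\log(1/\varepsilon))$ steps, uniformly in $n$.
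\end{example}

\begin{example}\rm
Let $A$ be nonsingular and weakly diagonally dominant. Theorem \ref{thm-H} applies if $A$ is complex symmetric. It also applies if
\[
A=\begin{bmatrix}A_{11}&A_{12}\\-A_{12}^*&A_{22}\end{bmatrix}
\]
with $A_{11}$ and $A_{22}$ Hermitian. No row needs to be strictly dominant.
\end{example}

\begin{example}\rm
Let $A$ be real and weakly diagonally dominant, with positive diagonal and $|a_{ij}|=|a_{ji}|$. The signs of the off-diagonal entries are arbitrary, and $A$ may be singular. Suppose that the complementarity problem
\[
x\ge0,\qquad Ax-b\ge0,\qquad x^T(Ax-b)=0
\]
has a solution. Its solutions are the fixed points of $F(x)=(H_Jx+D_A^{-1}b)_+$. Add a nonnegative diagonal matrix to $|H_J|$ to obtain a stochastic matrix $P$. Then $P$ is a Lipschitz matrix for $F$, and it is reversible for $\pi_i=a_{ii}/\sum_ja_{jj}$. By Theorem \ref{thm-last}, under any order-preserving schedule, the $\pi$-weighted mean residual of projected under-relaxation is $O(t^{-1/2})$ times the initial error in the maximum norm. The constant does not depend on $A$, $b$ or $n$.
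\end{example}

\section{Conclusions}\label{conclusions-sec}
For a nonsingular general $H$-matrix with symmetric moduli, under-relaxation with bounded delays converges at a rate that is polynomial in the scaled condition number. The bound does not otherwise depend on the dimension or the ray pattern, and $\omega$ need not be adapted to the delays. For order-preserving schedules, the power $\kappa^2$ and the residual rate $t^{-1/2}$ are the same as in the synchronous worst case. An arbitrarily small fixed asymmetry of the moduli allows exponential slowdown.

Two quantitative questions remain open. We do not know whether (\ref{master}) holds with $\gamma=1$ for schedules that are not order-preserving. For order-preserving schedules, we also do not know the true growth of the constant with $B$. It lies between the exponential growth forced by Example \ref{ex1} and the bound $\exp(O(B^3\log(2B)))$ proved here.

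\end{document}
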